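\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nrm}[1]{{|\kern-0.25ex|\kern-0.25ex| #1 |\kern-0.25ex|\kern-0.25ex|}}

\title{A short proof of the structured eigenvalue backward error formulas
for rational matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formulas of Prajapati and Sharma for the
structured eigenvalue backward error of a rational matrix polynomial under complex
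perturbations of its coefficient matrices. The approximate eigenvalue may be any complex
number that is neither a pole nor an eigenvalue, and is nonzero in the palindromic cases.
One argument covers the Hermitian, skew-Hermitian, symmetric, skew-symmetric, even, odd and
palindromic structures. It also shows that the hypothesis of a simple optimal eigenvalue in
these formulas can be dropped.
\end{abstract}

\noindent\textbf{Keywords:} rational matrix polynomial, eigenvalue backward error,
structured perturbation, Lagrange multiplier.

\noindent\textbf{AMS subject classification:} 15A18, 15A22, 65F15, 65F35.

\section{Introduction}

This paper concerns the \emph{rational eigenvalue problem} $G(z)x=0$ for a
\emph{rational matrix polynomial} (RMP)
\begin{equation}\label{eq:G}
G(z)=\sum_{p=0}^{d}z^pA_p+\sum_{j=1}^{k}w_j(z)E_j ,
\end{equation}
where the $w_j$ are scalar rational functions and the matrices $A_p,E_j\in\C^{n\times n}$
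have one of the structures in Table~\ref{tab:structures}. Such problems describe, for
instance, damped and fluid-solid vibrations~\cite{MV04}. The structured eigenvalue backward
error of $\lambda\in\C$ is the size of the smallest structure-preserving change of the
coefficient matrices that makes $\lambda$ an eigenvalue.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}\hline
$\bullet=*$ & $\bullet=T$ & $A_p^\bullet$ & $E_j^\bullet$\\ \hline
Hermitian & symmetric & $A_p$ & $E_j$\\ \hline
skew-Hermitian & skew-symmetric & $-A_p$ & $-E_j$\\ \hline
$*$-even & T-even & $(-1)^pA_p$ & $\pm E_j$\\ \hline
$*$-odd & T-odd & $(-1)^{p+1}A_p$ & $\pm E_j$\\ \hline
$*$-palindromic & T-palindromic & $A_{d-p}$ & $E_j$\\ \hline
\end{tabular}
\caption{The structures considered. In~\cite{PS22} each sign $\pm$ is fixed by a symmetry of
$w_j$. The proofs below use no symmetry of the $w_j$.}
\label{tab:structures}
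\end{table}

Bora, Karow, Mehl and Sharma~\cite{BKMS14,BKMS15} expressed this backward error, for matrix
polynomials, through an eigenvalue minimization. Prajapati and Sharma treated further
polynomial structures in~\cite{PS21} and RMPs in~\cite{PS22}. For a Hermitian RMP with
$G(\lambda)$ defined and invertible, their formula is
\begin{equation}\label{eq:intro}
\eta^{\rm Herm}(G,\lambda)^{-2}
=\min_{t_0,\dots,t_{d+k}\in\R}\lambda_{\max}(J+t_0H_0+\dots+t_{d+k}H_{d+k}),
\end{equation}
with explicit Hermitian matrices $J$ and $H_j$. More precisely, for nonreal $\lambda$ with all
$w_j(\lambda)\neq0$, \cite[Theorem~5.1]{PS22} states that the minimum is attained, that
``$\le$'' holds in~\eqref{eq:intro}, and that equality holds if the optimal eigenvalue is
simple. Theorems~4.1, 4.2, 6.2 and~6.3 of~\cite{PS22} are the analogues for the T-even, T-odd
and palindromic structures.

The proofs in~\cite{PS22} lead to a Rayleigh quotient with up to $d+k+1$ constraints. They then
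invoke optimization theorems from~\cite{BKMS14,PS21}, which rest on coercivity and on the
differentiability of simple eigenvalues. The indefiniteness or rank hypothesis of these theorems
is checked structure by structure, and the palindromic cases need a further reweighting lemma
from~\cite{BKMS15}.

Our observation is that the constraints can be replaced by a single complex one, namely their
linear combination with the coefficients
$1,\lambda,\dots,\lambda^d,w_1(\lambda),\dots,w_k(\lambda)$. The Lagrange multiplier of this
constraint gives a minimizer in~\eqref{eq:intro}, so attainment and equality are proved
together, whatever the multiplicity of the optimal eigenvalue. Beyond basic linear algebra and
compactness, we need only the Lagrange multiplier rule and the intermediate value theorem.

Formulas that need no simplicity were known when there are at most two real constraints to begin
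with, as for pencils~\cite{BKMS14,BKMS15}. See also Karow's theorem on one symmetric
constraint~\cite{Kar11} and the duality theorem of Beck and Eldar~\cite{BE06}. To our knowledge,
the hypothesis had not been removed for general $d$ and $k$. We take the block vector
formulation and the palindromic weights from~\cite{BKMS14,BKMS15}, and the easy inequality
(Step~1 below) is the usual one~\cite{BKMS14,Kar11,PS21}. The orthogonal splitting in Step~2
comes from the work of Adhikari and Alam on eigenpair backward errors~\cite{Adh08,AA11}.

Section~\ref{sec:prelim} contains the definitions and two elementary lemmas. The main argument
and formula~\eqref{eq:intro} are in Section~\ref{sec:herm}. In Section~\ref{sec:T} we read off
the symmetric, skew-symmetric, T-even and T-odd cases. Section~\ref{sec:pal} adds the weights
needed for palindromic RMPs.

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean and the spectral norm,
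$\lambda_{\max}$ and $\lambda_2$ for the largest and second largest eigenvalue (counted with
multiplicity), $\sigma_{\min}$ for the smallest singular value, and $e_j$ for the $j$th unit
vector. The symbol $\bullet$ stands for $*$ or $T$ and is also applied to scalars. For
$x\in\C^n$ we put $\tilde x=x$ if $\bullet=*$ and $\tilde x=\overline x$ if $\bullet=T$, so that
$x^\bullet y=\tilde x^*y$. A \emph{quadratic} map is a homogeneous quadratic map over $\R$, and
a \emph{plane} is a real subspace of real dimension two.

\section{Preliminaries}\label{sec:prelim}

Throughout, we make the following assumption.
\begin{equation}\label{assump}
\textbf{Assumption:}\quad \lambda\text{ is not a pole of any }w_j,
\text{ and }M:=G(\lambda)^{-1}\text{ exists.}
\end{equation}
Put $N:=d+k$, $(B_0,\dots,B_N):=(A_0,\dots,A_d,E_1,\dots,E_k)$ and
\[
\Lambda=[\ell_0,\dots,\ell_N]:=[1,\lambda,\dots,\lambda^d,w_1(\lambda),\dots,w_k(\lambda)].
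\]
Then $G(\lambda)=\sum_j\ell_jB_j$. Unless stated otherwise, $j$ runs from $0$ to $N$.

\begin{definition}
Let $\mathbb S\subseteq(\C^{n\times n})^{N+1}$ contain $(B_0,\dots,B_N)$. A tuple
$\Delta=(\Delta_0,\dots,\Delta_N)\in\mathbb S$ is \emph{admissible} if
$G(\lambda)-\sum_j\ell_j\Delta_j$ is singular. The \emph{structured eigenvalue backward error} is
\[
\eta^{\mathbb S}(G,\lambda):=\inf\{\nrm{\Delta}:\Delta\text{ admissible}\},
\qquad\text{where }\nrm{\Delta}^2:=\sum_j\|\Delta_j\|^2 .
\]
\end{definition}

The tuple $(B_0,\dots,B_N)$ is itself admissible. When $G$ has a structure from
Table~\ref{tab:structures}, $\mathbb S$ is the set of all tuples with that structure.

For a quadratic form $\Phi:\C^m\to\R$, let
\[
\nu_2(\Phi):=\max_{\text{planes }\mathcal P}\ \min_{0\neq v\in\mathcal P}\frac{\Phi(v)}{\|v\|^2}.
\]
By the Courant--Fischer theorem, this is the second largest eigenvalue of the real symmetric
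matrix of $\Phi$ in the coordinates $(\re v,\im v)$. If $\Phi(v)=v^*Hv+\re(v^TSv)$ with $H=H^*$
and $S=S^T$, that matrix is
\[
\begin{bmatrix}\re(H+S)&-\im(H+S)\\ \im(H-S)&\re(H-S)\end{bmatrix}
=U^*\begin{bmatrix}H&\overline S\\ S&\overline H\end{bmatrix}U,
\qquad U:=\frac1{\sqrt2}\begin{bmatrix}I&iI\\ I&-iI\end{bmatrix}.
\]
Since $U$ is unitary,
\begin{equation}\label{eq:nu}
\nu_2(\Phi)=\lambda_2\left(\begin{bmatrix}H&\overline S\\ S&\overline H\end{bmatrix}\right),
\qquad\text{and}\qquad \nu_2(\Phi)=\lambda_{\max}(H)\ \text{ if }S=0 .
\end{equation}

The first lemma is an easy case of known mapping theorems~\cite{KPJ82,MMT08}.

\begin{lemma}\label{lem:map}
Let $\epsilon=\pm1$, and let $x,y,z\in\C^n$ satisfy $\|x\|=1$, $\|y\|=\|z\|$ and
$x^\bullet y=\epsilon z^\bullet x$. Then there is a matrix $D$ with $Dx=y$,
$\epsilon D^\bullet x=z$ and $\|D\|\le\|y\|$. If $y=z$, it can be chosen with
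$D^\bullet=\epsilon D$.
\end{lemma}

\begin{proof}
If $y=0$, take $D=0$. Otherwise scale so that $\|y\|=\|z\|=1$. The pairs $(x,\tilde z)$ and
$(y,\epsilon\tilde x)$ have the same Gram matrix, so a unitary $D$ maps the first to the second.
Then $Dx=y$ and $\epsilon D^*\tilde x=\tilde z$, that is, $\epsilon D^\bullet x=z$. If $y=z$,
replace $D$ by $(D+\epsilon D^\bullet)/2$.
\end{proof}

The second lemma is a version of a result of Yuan~\cite{Yua90} and Peng and Yuan~\cite{PY97}
on the Hessian of the Lagrangian under two quadratic constraints. We prove it directly.

\begin{lemma}\label{lem:mult}
Let $W$ be a real subspace of $\C$, and let $f:\C^m\to\R$ and $q:\C^m\to W$ be quadratic maps
such that $f(v)\le0$ whenever $q(v)=0$. Suppose that $f(\hat v)=q(\hat v)=0$ and that the
derivative $\beta$ of $q$ at $\hat v$ maps $\C^m$ onto $W$. Then there is $\zeta\in\C$ such that
$L:=f+\re(\zeta q)$ is not positive definite on any plane.
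\end{lemma}

\begin{proof}
The point $\hat v$ maximizes $f$ subject to $q=0$, and $\beta$ is onto. By the Lagrange
multiplier rule, the derivative of $L$ at $\hat v$ vanishes for some $\zeta\in\C$. Hence, for
all $v$ and all real $t$,
\[
L(v+t\hat v)=L(v),\qquad q(v+t\hat v)=q(v)+t\beta(v).
\]
If $q(v)\in\R\beta(v)$, we can choose $t$ with $q(v+t\hat v)=0$, and then
$L(v)=f(v+t\hat v)\le0$.

Suppose that $L$ is positive definite on a plane $\mathcal P$. This remains true for nearby
planes. As $\beta$ is onto and $\dim W\le2$, we may therefore assume $\beta(\mathcal P)=W$.
If $\dim W\le1$, some nonzero $v\in\mathcal P$ has $\R\beta(v)=W$. If $W=\C$, the continuous
odd function $\im\big(q(v)\overline{\beta(v)}\big)$ has a zero $v$ in the connected set
$\mathcal P\setminus\{0\}$, and $\beta(v)\neq0$. In both cases $q(v)\in\R\beta(v)$, so
$L(v)\le0$, a contradiction.
\end{proof}

\section{Hermitian and related structures}\label{sec:herm}

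Each of the eight nonpalindromic structures in Table~\ref{tab:structures} has the form
\begin{equation}\label{eq:S}
\mathbb S=\{\Delta:\ \Delta_j^\bullet=\epsilon_j\Delta_j,\ j=0,\dots,N\}
\end{equation}
with fixed signs $\epsilon_j$, and we treat them together. Split $a\in\C^{N+1}$ as $a=a^++a^-$,
where
\begin{equation}\label{eq:split}
a_j^\pm:=\tfrac12(a_j\pm\epsilon_ja_j^\bullet).
\end{equation}
The maps $a\mapsto a^\pm$ are complementary real-linear projections, whose ranges we call
$\Sigma^\pm$. In the Hermitian case, $a^+=\re a$ and $a^-=i\im a$. By~\eqref{eq:S},
\begin{equation}\label{eq:range}
(x^\bullet\Delta_jx)_j\in\Sigma^+\qquad\text{for all }\Delta\in\mathbb S,\ x\in\C^n .
\end{equation}
For a vector $v\in\C^{(N+1)n}$ with blocks $v_0,\dots,v_N\in\C^n$, and a row
$c=[c_0,\dots,c_N]$ of complex numbers, define
\begin{equation}\label{eq:Phi}
x_v:=M\sum_j\ell_jv_j,\qquad a(v):=(x_v^\bullet v_j)_j,\qquad
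\Phi_c(v):=\|x_v\|^2+\re\sum_jc_ja_j^-(v).
\end{equation}

\begin{theorem}\label{thm:main}
Let the coefficients of $G$ lie in the set $\mathbb S$ of~\eqref{eq:S}, and let $\lambda$
satisfy~\eqref{assump}. Then
\begin{equation}\label{eq:main}
\eta^{\mathbb S}(G,\lambda)^{-2}=\min_{c}\nu_2(\Phi_c),
\end{equation}
and the minimum is attained at $c=\zeta\Lambda$ for some $\zeta\in\C$.
\end{theorem}

\begin{proof}
Write $\eta:=\eta^{\mathbb S}(G,\lambda)$ and put
\[
q(v):=\Lambda a^-(v),\qquad
\mu:=\max\Big\{\frac{\|x_v\|^2}{\|v\|^2}:\ v\neq0,\ q(v)=0\Big\}.
\]

\emph{Step 1: $\eta^{-2}\le\nu_2(\Phi_c)$ for every $c$.}
Let $\Delta$ be admissible, take a unit vector $x$ with $\sum_j\ell_j\Delta_jx=G(\lambda)x$, and
set $v_j:=\Delta_jx$. Then $x_v=x$ and $0<\|v\|\le\nrm{\Delta}$. By~\eqref{eq:range},
$a^-(\alpha v)=0$ for all $\alpha\in\C$, so $\Phi_c(\alpha v)=|\alpha|^2$. The plane $\C v$ thus
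gives $\nu_2(\Phi_c)\ge\nrm{\Delta}^{-2}$, which proves the claim. Since $q(v)=0$, this also
shows that the maximum $\mu$ exists, by compactness, and is positive.

\smallskip
\emph{Step 2: $\mu\le\eta^{-2}$.}
Let $\hat v$ attain $\mu$, scaled so that $x:=x_{\hat v}$ is a unit vector. With $a:=a(\hat v)$
we have $\hat v_j=a_j\tilde x+r_j$, where $r_j\perp\tilde x$. Set
\begin{equation}\label{eq:y}
y_j:=a_j^+\tilde x+r_j .
\end{equation}
Then $\|y_j\|\le\|\hat v_j\|$, $\,x^\bullet y_j=a_j^+=\epsilon_jy_j^\bullet x$, and
\[
\sum_j\ell_jy_j=\sum_j\ell_j\hat v_j-q(\hat v)\tilde x=G(\lambda)x .
\]
Lemma~\ref{lem:map} gives $\Delta\in\mathbb S$ with $\Delta_jx=y_j$ and $\|\Delta_j\|\le\|y_j\|$.
This tuple is admissible, so $\eta^2\le\nrm{\Delta}^2\le\|\hat v\|^2=1/\mu$.

\smallskip
\emph{Step 3: $\nu_2(\Phi_{\zeta\Lambda})\le\mu$ for some $\zeta\in\C$.}
This is the conclusion of Lemma~\ref{lem:mult} for $f(v):=\|x_v\|^2-\mu\|v\|^2$ and
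$W:=\Lambda\Sigma^+\cap\Lambda\Sigma^-$. It remains to check that $q$ takes values in $W$ and
that its derivative at $\hat v$ is onto $W$.

For any $v$ we have $\Lambda a(v)=x_v^\bullet G(\lambda)x_v=\Lambda b$, where
$b:=(x_v^\bullet B_jx_v)_j\in\Sigma^+$ by~\eqref{eq:range}. Hence
$q(v)=\Lambda a^-(v)=\Lambda(b-a^+(v))\in W$. Next let $\omega=\Lambda s^+=\Lambda s^-$ with
$s^\pm\in\Sigma^\pm$, and put $h:=(s^--s^+)\otimes\tilde x$. Then $x_h=0$, so for real $t$
\[
a(\hat v+th)=a+t(s^--s^+)\qquad\text{and}\qquad q(\hat v+th)=t\omega .
\]
Thus every $\omega\in W$ lies in the range of the derivative.

\smallskip
The three steps give $\eta^{-2}\le\nu_2(\Phi_{\zeta\Lambda})\le\mu\le\eta^{-2}$. So equality
holds throughout, and $\zeta\Lambda$ is a minimizer by Step~1.
\end{proof}

To write~\eqref{eq:main} with matrices, set
\begin{equation}\label{eq:JC}
J:=\Lambda^*\Lambda\otimes M^*M,\qquad
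C_j:=\Lambda^\bullet e_{j+1}^T\otimes M^\bullet-\epsilon_j\,e_{j+1}\Lambda\otimes M .
\end{equation}
Then $C_j^\bullet=-\epsilon_jC_j$. Since $x_v=(\Lambda\otimes M)v$ and
$v_j=(e_{j+1}^T\otimes I)v$, we have
\begin{equation}\label{eq:forms}
\|x_v\|^2=v^*Jv,\qquad 2a_j^-(v)=v^\bullet C_jv .
\end{equation}
When all $\epsilon_j=1$, the next theorem is \cite[Theorem~5.1]{PS22} without the simplicity
hypothesis.

\begin{theorem}\label{thm:herm}
Let $G$ be a Hermitian, skew-Hermitian, $*$-even or $*$-odd RMP, and let $\lambda$
satisfy~\eqref{assump}. With $\bullet=*$ in~\eqref{eq:JC}, put $H_j:=iC_j$ if $\epsilon_j=1$ and
$H_j:=C_j$ if $\epsilon_j=-1$. Then
\begin{equation}\label{eq:hermformula}
\eta^{\mathbb S}(G,\lambda)^{-2}
=\min_{t_0,\dots,t_N\in\R}\lambda_{\max}(J+t_0H_0+\dots+t_NH_N),
\end{equation}
and the minimum is attained.
\end{theorem}

\begin{proof}
The $H_j$ are Hermitian, so by~\eqref{eq:forms} the forms $\Phi_c$ are exactly the forms
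$v^*(J+\sum_jt_jH_j)v$ with real $t_j$. Apply Theorem~\ref{thm:main} and~\eqref{eq:nu}.
\end{proof}

\begin{remark}
The tuple $\Delta$ built in Step~2 is an optimal perturbation. Moreover, since one may take
$c=\zeta\Lambda$, two real parameters suffice for all $d$ and $k$. For Hermitian $G$ it is enough
to minimize over $t_j=\re(\tau\ell_j)$ with $\tau\in\C$.
\end{remark}

\begin{remark}
The simplicity hypothesis can fail. If $G=G_0\oplus G_0$, every matrix $J+\sum_jt_jH_j$ is
permutation similar to a direct sum of two equal blocks, and so has no simple eigenvalue.
\end{remark}

\section{Symmetric, skew-symmetric and T-even/T-odd structures}\label{sec:T}

Now let $\bullet=T$, and let $X:=\{j:\epsilon_j=-1\}$ index the skew-symmetric coefficients. For
$j\in X$ the matrix $S_j:=C_j$ of~\eqref{eq:JC} is symmetric. The following result contains
Theorems~3.1, 3.2, 4.1 and~4.2 of~\cite{PS22}.\footnote{We read the index bound $m+d-r$ in
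\cite[Theorem~4.2]{PS22} as $m+k-r$, which gives one matrix $S_j$ for each skew-symmetric
coefficient.}

\begin{theorem}\label{thm:T}
Let $G$ be a symmetric, skew-symmetric, T-even or T-odd RMP, and let $\lambda$
satisfy~\eqref{assump}. Then
\begin{equation}\label{eq:Tformula}
\eta^{\mathbb S}(G,\lambda)^{-2}
=\min_{c\in\C^X}\lambda_2\left(\begin{bmatrix}J&\overline{S(c)}\\ S(c)&\overline J\end{bmatrix}\right),
\qquad S(c):=\sum_{j\in X}c_jS_j .
\end{equation}
The minimum is attained, even if one prescribed coordinate of $c$ is required to be real. For
symmetric or skew-symmetric $G$, both $\eta^{\mathbb S}(G,\lambda)$ and the unstructured backward
error equal $\sigma_{\min}(G(\lambda))/\|\Lambda\|$.
\end{theorem}

\begin{proof}
We have $a_j^-=0$ for $j\notin X$, so~\eqref{eq:Tformula} follows from Theorem~\ref{thm:main},
\eqref{eq:forms} and~\eqref{eq:nu}. Multiplying $c$ by a unimodular number $\theta$ changes the
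block matrix by a similarity with $\diag(I,\theta I)$. Hence any one coordinate can be made real.

For symmetric or skew-symmetric $G$, one of $\Sigma^\pm$ is zero. Then $W=\{0\}$ and $q=0$, so
$\eta^{\mathbb S}(G,\lambda)=\mu^{-1/2}=\|\Lambda\otimes M\|^{-1}
=\sigma_{\min}(G(\lambda))/\|\Lambda\|$. No unstructured admissible $\Delta$ is smaller, because
the vector $v$ of Step~1 gives $1=\|x_v\|\le\|\Lambda\otimes M\|\,\nrm{\Delta}$.
\end{proof}

\section{Palindromic structure}\label{sec:pal}

Put $j':=d-j$ for $j\le d$ and $j':=j$ for $j>d$. The $\bullet$-palindromic tuples form the set
$\mathbb S=\{\Delta:\Delta_j^\bullet=\Delta_{j'}\text{ for all }j\}$. For $\lambda\neq0$ we use
the weights of~\cite{BKMS15},
\[
g_j:=\frac{2|\lambda|^j}{|\lambda|^j+|\lambda|^{d-j}}\ \ (j\le d),\qquad g_j:=1\ \ (j>d),\qquad
\Gamma:=\diag(\sqrt{g_0},\dots,\sqrt{g_N})\otimes I .
\]
They satisfy $g_j+g_{j'}=2$ and $|\ell_j|/g_j=|\ell_{j'}|/g_{j'}$. The first relation gives
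\begin{equation}\label{eq:avg}
\sum_jg_j\rho_j=\sum_j\rho_j\qquad\text{whenever }\rho_j=\rho_{j'}\text{ for all }j .
\end{equation}
In this section we set, as in~\cite{PS22},
\begin{gather*}
J:=\Gamma^{-1}(\Lambda^*\Lambda\otimes M^*M)\Gamma^{-1},\qquad
C_j:=\Gamma^{-1}(\Lambda^\bullet e_{j+1}^T\otimes M^\bullet-e_{j'+1}\Lambda\otimes M)\Gamma^{-1},
\end{gather*}
and $X:=\{j:j<j'\}$. For $\bullet=T$, let $S_j:=C_j+C_j^T$ for $j\in X$. For $\bullet=*$, let
\[
H_j:=C_j+C_j^*,\quad H_{j'}:=i(C_j-C_j^*)\quad(j\in X),\qquad H_j:=iC_j\quad(j=j').
\]
The next result contains Theorems~6.2 and~6.3 of~\cite{PS22}.

\begin{theorem}\label{thm:pal}
Let $G$ be a $\bullet$-palindromic RMP, and let $\lambda\neq0$ satisfy~\eqref{assump}. With the
matrices just defined, \eqref{eq:hermformula} holds if $\bullet=*$, and \eqref{eq:Tformula} holds
if $\bullet=T$. Both minima are attained, the second even if one prescribed coordinate of $c$ is
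required to be real.
\end{theorem}

\begin{proof}
We run the proof of Theorem~\ref{thm:main} with the norm $\|\Gamma v\|$ in place of $\|v\|$ in
$\nu_2$, $\mu$ and $f$, and with
\[
a_j^+:=\tfrac12(g_ja_j+g_{j'}a_{j'}^\bullet),\qquad a_j^-:=\tfrac12g_{j'}(a_j-a_{j'}^\bullet)
\]
in place of~\eqref{eq:split}. These are again complementary real-linear projections, now with
$\Sigma^+=\{a:a_j=a_{j'}^\bullet\text{ for all }j\}$, so~\eqref{eq:range} holds. Step~3 uses
nothing else about the projections and is unchanged. In Step~1 the norm bound becomes
$\|\Gamma v\|^2\le\sum_jg_j\|\Delta_j\|^2=\nrm{\Delta}^2$, by~\eqref{eq:avg}.

In Step~2, put $r:=\sum_j\ell_jr_j$ and $\kappa:=\sum_j|\ell_j|^2/g_j$, and
replace~\eqref{eq:y} by
\[
y_j:=a_j^+\tilde x+\frac{\overline{\ell_j}}{\kappa g_j}\,r .
\]
As before, $\sum_j\ell_jy_j=(\Lambda a^+)\tilde x+r=G(\lambda)x$. Since $r\perp\tilde x$, we also
have $\|y_j\|=\|y_{j'}\|$ and $x^\bullet y_j=a_j^+=y_{j'}^\bullet x$. For $j\le j'$, let
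$\Delta_j$ be the matrix that Lemma~\ref{lem:map} gives for $x,y_j,y_{j'}$ and $\epsilon=1$, and
let $\Delta_{j'}:=\Delta_j^\bullet$. Then $\Delta$ is admissible, and
\[
\nrm{\Delta}^2\le\sum_j\|y_j\|^2=\sum_j|a_j^+|^2+\frac{\|r\|^2}{\kappa}
\le\sum_jg_j|a_j|^2+\sum_jg_j\|r_j\|^2=\|\Gamma\hat v\|^2=\frac1\mu .
\]
Here the first equality is~\eqref{eq:avg} with $\rho_j=|\ell_j|^2/g_j^2$. The inequality after it
follows from the convexity of $|\cdot|^2$ and the Cauchy--Schwarz inequality. This
proves~\eqref{eq:main} for the weighted norm.

Finally, in the variable $u:=\Gamma v$ we have $\|x_v\|^2=u^*Ju$ and
$2a_j^-(v)=g_{j'}\,u^\bullet C_ju$. Since $C_{j'}=-C_j^\bullet$, the forms $\Phi_c$ are exactly
the forms $u^*(J+\sum_jt_jH_j)u$ with real $t_j$ if $\bullet=*$, and the forms
$u^*Ju+\re(u^TSu)$ with $S$ in the complex span of the $S_j$ if $\bullet=T$. Now
apply~\eqref{eq:nu}. One coordinate of $c$ is made real as in Theorem~\ref{thm:T}.
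\end{proof}

\section{Conclusion}

Under~\eqref{assump}, and for $\lambda\neq0$ in the palindromic cases, the eigenvalue backward
error for each structure in Table~\ref{tab:structures} is determined by a Rayleigh quotient with
one complex constraint. The multiplier of this constraint attains the minimum in the formulas
of~\cite{PS22}, which are therefore exact without any assumption on multiplicities. Real
perturbations and perturbations of the functions $w_j$ are not covered here.

\begin{thebibliography}{99}

\bibitem{Adh08}
B.~Adhikari, \emph{Backward errors and linearizations for palindromic matrix polynomials},
arXiv:0812.4154, 2008.

\bibitem{AA11}
B.~Adhikari and R.~Alam, \emph{On backward errors of structured polynomial eigenproblems solved
by structure preserving linearizations}, Linear Algebra Appl., 434 (2011), pp.~1989--2017.

\bibitem{BE06}
A.~Beck and Y.~C. Eldar, \emph{Strong duality in nonconvex quadratic optimization with two
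quadratic constraints}, SIAM J. Optim., 17 (2006), pp.~844--860.

\bibitem{BKMS14}
S.~Bora, M.~Karow, C.~Mehl, and P.~Sharma, \emph{Structured eigenvalue backward errors of matrix
pencils and polynomials with Hermitian and related structures}, SIAM J. Matrix Anal. Appl., 35
(2014), pp.~453--475.

\bibitem{BKMS15}
S.~Bora, M.~Karow, C.~Mehl, and P.~Sharma, \emph{Structured eigenvalue backward errors of matrix
pencils and polynomials with palindromic structures}, SIAM J. Matrix Anal. Appl., 36 (2015),
pp.~393--416.

\bibitem{KPJ82}
W.~Kahan, B.~N. Parlett, and E.~Jiang, \emph{Residual bounds on approximate eigensystems of
nonnormal matrices}, SIAM J. Numer. Anal., 19 (1982), pp.~470--484.

\bibitem{Kar11}
M.~Karow, \emph{$\mu$-values and spectral value sets for linear perturbation classes defined by a
scalar product}, SIAM J. Matrix Anal. Appl., 32 (2011), pp.~845--865.

\bibitem{MMT08}
D.~S. Mackey, N.~Mackey, and F.~Tisseur, \emph{Structured mapping problems for matrices
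associated with scalar products. Part I: Lie and Jordan algebras}, SIAM J. Matrix Anal. Appl., 29
(2008), pp.~1389--1410.

\bibitem{MV04}
V.~Mehrmann and H.~Voss, \emph{Nonlinear eigenvalue problems: a challenge for modern eigenvalue
methods}, GAMM-Mitt., 27 (2004), pp.~121--152.

\bibitem{PY97}
J.-M. Peng and Y.~Yuan, \emph{Optimality conditions for the minimization of a quadratic with two
quadratic constraints}, SIAM J. Optim., 7 (1997), pp.~579--594.

\bibitem{PS21}
A.~Prajapati and P.~Sharma, \emph{Optimizing Rayleigh quotient with symmetric constraints and
their applications to perturbations of the structured polynomial eigenvalue problem},
arXiv:2106.13717, 2021.

\bibitem{PS22}
A.~Prajapati and P.~Sharma, \emph{Structured eigenvalue backward errors for rational matrix
polynomials with symmetry structures}, arXiv:2208.13420, 2022.

\bibitem{Yua90}
Y.~Yuan, \emph{On a subproblem of trust region algorithms for constrained optimization}, Math.
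Programming, 47 (1990), pp.~53--63.

\end{thebibliography}

\end{document}
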